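\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\wht}{\widehat}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\cE}{{\cal E}}
\newcommand{\cP}{{\cal P}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\Var}{{\rm Var}}

\title{THE MULTI-ARMED BANDIT PROBLEM: WHICH FAMILIES HAVE AN EFFICIENT NON-PARAMETRIC SOLUTION?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai (1987) showed that in a known one-parameter exponential family, the smallest Bayes risk of allocating $N$ observations is asymptotically a constant multiple of $(\log N)^2$.
Chan (2020) showed that optimal regret does not require knowing which such family generates the rewards, but his procedure can have polynomial risk in other families.
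Call a procedure universal if its Bayes risk grows more slowly than every power of $N$ in every regular parametric family.
In this paper we find the exact asymptotic risk that universal procedures can reach in any given family.
Let $\rho$ be the efficiency of the sample mean as an estimator.
Universality costs nothing if and only if $\rho \equiv 1$, or the family has one parameter and $\rho \geq \frac12$ throughout.
Otherwise it multiplies the local risk by $1/[4\rho(1-\rho)]$ where $\rho<\frac12$ when there is one parameter, and by $1/\rho$ when there are several.
A single procedure reaches these limits in all multi-parameter families and all symmetric location families.
It is efficient in exponential families of any dimension that have the reward as a canonical statistic, and for double exponential rewards, which lie exactly on the boundary $\rho=\frac12$.
\end{abstract}

\section{Introduction}

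Lai and Robbins (1985) and Lai (1987) set two standards of efficiency for the multi-armed bandit problem.
The first is a lower bound of order $\log N$ on the regret at fixed parameters.
The second is a lower bound of order $(\log N)^2$ on the Bayes risk, the regret averaged over a smooth prior.
The first bound was extended to general classes of distributions by Burnetas and Katehakis (1996).
It has been attained in increasing generality, see Capp\'e, Garivier, Maillard, Munos and Stoltz (2013) and Dong and Ma (2022), and Ramdas (2026) characterized the classes for which it is attainable.
In these works the class is given to the experimenter.

Chan (2020), building on the subsampling idea of Baransi, Maillard and Mannor (2014), asked for efficiency without this knowledge.
His procedure SSMC attains the Lai--Robbins bound in every one-parameter natural exponential family.
Baudry, Kaufmann and Maillard (2020) obtained results of the same kind with randomized subsamples.
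Chan needed a second procedure for normal rewards with unequal variances, and for double exponential rewards he proved logarithmic regret but not efficiency.

Other procedures are designed to be safe over wide classes of distributions, see Baudry, Saux and Maillard (2021) and Gupta, Sethi and Agrawal (2026).
Ashutosh, Nair, Kagrecha and Jagannathan (2021) showed that such safety is incompatible with logarithmic regret, so the first standard cannot be met.
This leaves the second standard, and the question of whether a procedure that is safe in all families can do as well as one that is told the family.

In this paper we answer that question for regular parametric families.
The answer depends on the dimension of the family and on the efficiency $\rho$ of the sample mean.
One might expect a procedure that is safe everywhere to be no better than its sample means, and so to lose a factor $1/\rho$.
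We show that this is true when there are two or more parameters, and false when there is one.
With one parameter nothing is lost as long as $\rho \geq \frac12$, and below this threshold the loss is exactly $1/[4\rho(1-\rho)]$.
The upper bounds are achieved by a procedure that we call monitored estimator comparison (MEC).
It needs no bound on the range, scale or tails of the rewards.
Its use of symmetry is a counterpart of the adaptive estimation of Stein (1956) and Stone (1975), with the difference that MEC remains valid when symmetry fails.

Section 2 gives the setting and describes MEC.
Section 3 states its risk, and Section 4 states the matching lower bounds and the characterization of efficiency.
Section 5 has examples and Section 6 a discussion.
The proofs are in Section 7.

\section{Estimator comparisons}

There are $K \geq 2$ independent arms.
Arm $k$ gives i.i.d.\ rewards with distribution $F_k$ and mean $\mu_k$.
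A procedure specifies, for each horizon $N$, a possibly randomized sequential rule for taking $N$ observations.
If $N_k$ of them come from arm $k$, then the regret is
$$R_N = \sum_{k=1}^K (\max_\ell \mu_\ell-\mu_k) EN_k .$$
We write $D(F|F')$ for the Kullback--Leibler information, $\|F-F'\|$ for the largest absolute difference between two distribution functions, and $|\cdot|$ for the Euclidean norm.

Let $\{F_\theta: \theta \in \Theta\}$, with $\Theta \subset \bR^d$ open, have densities $f_\theta$ with respect to a $\sigma$-finite measure.
We call the family {\it regular} if the following two conditions hold.

\smallskip
\noindent (C1) The map $\theta \mapsto F_\theta$ is one-to-one.
The map $\theta \mapsto \sqrt{f_\theta}$ into $L^2$ has a locally H\"older continuous Fr\'echet derivative, and the Fisher information $I(\theta)$ is non-singular.

\smallskip
\noindent (C2) The first coordinate $\mu$ of $\theta$ is the mean of $F_\theta$, and $E_\theta |Y|^{2+\delta}$ is locally bounded for some $\delta>0$.

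\smallskip
\noindent One of the lower bounds also uses the usual quadratic approximation.

\smallskip
\noindent (C3) $D(F_\theta|F_{\theta+t}) \sim \frac12 t^\top I(\theta) t$ as $t \rightarrow 0$, uniformly on compact sets.

\smallskip
Let $\sigma^2(\theta)$ be the variance of $F_\theta$, and let $v(\theta) = [I(\theta)^{-1}]_{11}$ be the Cram\'er--Rao bound for estimating $\mu$.
The efficiency of the sample mean is $\rho = v/\sigma^2 \in (0,1]$.

By a {\it prior} we mean a continuous density $h$ with compact support in $\Theta$.
The Bayes risk $B_N$ is the expectation of $R_N$ when $F_k = F_{\theta_k}$, with $\theta_1,\ldots,\theta_K$ drawn independently from $h$.
Let $g$ and $G$ be the density and distribution function of $\mu$ under $h$.
For a function $w$ on $\Theta$, let
\begin{equation} \label{Lam}
\Lambda(w) = \binom{K}{2} \int w(\theta) h(\theta) g(\mu) G(\mu)^{K-2} d\theta .
\end{equation}
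A procedure is {\it efficient} in a family if, for every prior,
\begin{equation} \label{eff}
B_N \sim \Lambda(v) (\log N)^2 .
\end{equation}
It is {\it universal} if, for every regular family and every prior,
\begin{equation} \label{univ}
B_N = o(N^\eta) \mbox{ for all } \eta>0 .
\end{equation}

\subsection{Review of existing methods}

For a known one-parameter exponential family, Lai (1987) showed that the right-hand side of (\ref{eff}) is asymptotically the minimum Bayes risk, and attained it with upper confidence bounds.
It is the minimum in every family satisfying (C1)--(C3), by Theorem \ref{thm2}(a) and Appendix A.
An efficient procedure is thus as good, to first order, as the Bayes rule that knows both the family and the prior.

SSMC samples a challenger when its mean is at least the lowest mean over equally long blocks of the leading arm.
The leader thereby indicates how badly a better arm could have performed by chance.
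This is justified within a one-parameter exponential family, but not when the better arm is more variable.
In fact SSMC is not universal.
We show in Appendix B that its Bayes risk can be of order at least $\sqrt N$ for normal rewards with unequal variances, and that this holds for any procedure attaining the Lai--Robbins bound in all one-parameter natural exponential families.

\subsection{Monitored estimator comparisons}

A {\it smooth functional} is a map $T(F) = H(E_F \Phi(Y))$, with $\Phi: \bR \rightarrow \bR^q$ measurable and $H:\bR^q \rightarrow \bR$ differentiable, such that for all large $s$,
\begin{equation} \label{size}
q \leq s, \quad |\Phi| \leq s, \quad |\nabla H| \leq s, \quad |\nabla H(z)-\nabla H(z')| \leq s|z-z'|^{1/s} \mbox{ for all } z,z'.
\end{equation}
Its value at the empirical distribution is an estimator with asymptotic variance
$$V(F) = \Var_F[\nabla H(E_F\Phi)^\top \Phi(Y)] .$$
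MEC uses a fixed list $T_1,T_2,\ldots$ of smooth functionals, with variances $V_1,V_2,\ldots$.
They are candidate estimators of the mean, and none is assumed to be correct.
The list is constructed in Lemma \ref{lem2}.

It suffices to define MEC for large $N$. Let
$$L = \log N, \qquad \epsilon = 1/\log L, \qquad s = (\log L)^{1/2}.$$
Call $j \geq 1$ {\it active} if $j \leq s$ and $T_j$ satisfies (\ref{size}) with this $s$.
The {\it mean at resolution} $x$ of a sample is its average after each observation is clipped to $[-\epsilon^3/x,\epsilon^3/x]$.
Let $x_i = 2^{-i}$.
Let $i_0$ and $i_1$ be the smallest $i$ with $x_i \leq L^{-1/8}$ and $x_i \leq L^{-2}$ respectively.
The procedure stops as soon as $N$ observations have been taken.

\medskip
\underline{Monitored estimator comparison (MEC)}
\begin{enumerate}
\item {\it Elimination.}
For $i=i_0,\ldots,i_1$, take a new batch of $\lceil L^{3/2}/x_i^2 \rceil$ observations from each surviving arm.
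Discard the arms whose batch mean at resolution $x_i$ is at least $2x_i$ below the largest.
If the number of survivors after level $i_1$ is not two, go to step 4.

\item {\it Pilot.}
For $i=i_1,i_1+1,\ldots$, take a new batch of $\lceil L^{1/2}/x_i^2 \rceil$ observations from both survivors, and let $D_i$ be the difference of their means at resolution $x_i$.
Stop at the first level $\iota$ with $|D_\iota| \geq x_\iota/\epsilon$.
The arm with the larger mean is the leader and the other is the challenger.
Let $\hD = \min(|D_\iota|,L^{-1})$ and $b = \log(N\hD^2)$.

\item {\it Challenges.}
Let $\wht F$ be the empirical distribution of the challenger's last batch in step 1.
Let $\wht\sigma^2$ be $\epsilon$ plus the variance under $\wht F$ of the reward clipped to $[-L^{1/4},L^{1/4}]$, and let $\wht V_j = \epsilon+V_j(\wht F)$.
Define
\begin{align*}
n_0 &= \lceil 2\hD^{-2}\, \wht\sigma^2 (b^+ +20\epsilon L) \rceil, \\
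n_j &= \lceil 2\hD^{-2} \max\{ \wht V_j (b^+ +20\epsilon L),\ \wht\sigma^2 [(b-\tfrac L2)^+ +20\epsilon L] \} \rceil .
\end{align*}
Take a new reference sample of size $\lceil L^2/\hD^2 \rceil$ from the leader, and start a new sample from the challenger.
The challenges are $j=0$ and, if $\hD \leq N^{-\epsilon}$, all active $j$.
Perform them in increasing order of $n_j$, as follows.
\begin{enumerate}
\item Extend the challenger's sample to size $n_j$ and compare it with the reference sample.
The leader wins challenge 0 if i.\ holds, and wins challenge $j \geq 1$ if i.--iii.\ all hold.
\begin{enumerate}
\item Its mean at resolution $\hD$ exceeds the challenger's by at least $(1-4\epsilon)\hD$.
\item Its empirical value of $T_j$ exceeds the challenger's by at least $(1-4\epsilon)\hD$.
\item The two empirical distributions are within $L^{1/4}\hD$ in $\|\cdot\|$.
\end{enumerate}
\item If the leader wins challenge 0, sample it until the end. If it loses challenge 0, go to step 4.
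\item If the leader loses challenge $j \geq 1$, go to the next challenge.
If it wins, draw a new sample from it, one observation at a time.
At each sample size $t \geq L^4$, put $x=L^{3/2}/\sqrt t$, and raise an alarm if the empirical value of $T_j$ and the mean at resolution $x$ differ by at least $2x$.
At the first alarm go to the next challenge.
\end{enumerate}

\item {\it Fallback.}
Continue the elimination of step 1 at levels $i>i_1$ until the end.
\end{enumerate}

Several ingredients of MEC are known.
Elimination at halving resolutions follows Auer and Ortner (2010), and truncated means were used for heavy tails by Bubeck, Cesa-Bianchi and Lugosi (2013).
Sampling a provisional leader heavily before testing its rival is the device of Jin, Xu, Xiao and Gu (2021).
The alarm is a sequential form of the specification test of Hausman (1978).
The feature that produces the threshold $\frac12$ is the pairing of two comparisons, at the two confidence levels in $n_j$.

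\subsection{Comparison of MEC with SSMC}

Both procedures exploit the large sample of the leading arm.
SSMC uses it to find a critical value, whereas MEC uses it to check an estimator.
We explain informally what the check is worth.

The main contribution to the Bayes risk comes from two best arms with gap $\Delta = N^{-\xi}$, $0<\xi<\frac12$.
Gaps of this order have prior probability of order $\Delta$, and a wrong choice costs $N\Delta$.
The error probability should therefore be about $1/(N\Delta^2)$.
This takes $2\kappa L/\Delta^2$ observations from the challenger, with $\kappa=\kappa_0$ for an efficient estimator and $\kappa=\kappa_2$ for the sample mean, where
\begin{equation} \label{kappa}
\kappa_0 = v(1-2\xi), \qquad \kappa_1 = \sigma^2(\tfrac12-2\xi), \qquad \kappa_2 = \sigma^2(1-2\xi).
\end{equation}

In a one-parameter family, arms with close means have close distributions.
An incorrect estimator then misleads only if its bias changes quickly along the family.
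It escapes the alarm only if its bias at the leader is of order $N^{-1/2}$.
The two happen together with prior probability about $N^{-1/2}$, the factor per parameter familiar from Schwarz (1978).
To cover this possibility it is enough that the sample means agree with the estimator at the weaker error level $1/(\sqrt N\Delta^2)$, which corresponds to $\kappa_1$.
MEC therefore pays $\max(\kappa_0,\kappa_1)$, and this equals $\kappa_0$ for all $\xi$ exactly when $v \geq \sigma^2/2$.

\section{Efficiency}

For a regular family define
\begin{equation} \label{w}
w(\theta) = \begin{cases}
v & \mbox{if } d=1 \mbox{ and } \rho \geq \frac12, \\[2pt]
v/[4\rho(1-\rho)] & \mbox{if } d=1 \mbox{ and } \rho < \frac12, \\[2pt]
\sigma^2\ (=v/\rho) & \mbox{if } d \geq 2.
\end{cases}
\end{equation}
Thus $v \leq w \leq \sigma^2$.
A {\it symmetric location family} is a regular family of the form $F_\theta(y)=F(y-\theta)$, with $F$ symmetric about 0.

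\begin{thm} \label{thm1}
{\rm (a)} For any list of smooth functionals, MEC satisfies
$$\limsup_{N \rightarrow \infty} \frac{B_N}{(\log N)^2} \leq \Lambda(\sigma^2)$$
for every regular family and prior. In particular it is universal.

{\rm (b)} Fix any countable collection, possibly empty, of one-parameter regular families.
The list can be chosen so that MEC satisfies
\begin{equation} \label{upper}
\limsup_{N \rightarrow \infty} \frac{B_N}{(\log N)^2} \leq \Lambda(w)
\end{equation}
for every prior, in each of these families and in every symmetric location family.
\end{thm}

By (a), the same procedure satisfies (\ref{upper}) in every regular family with $d \geq 2$ or $\rho \equiv 1$.
It does not depend on the prior, on $d$, or on the exponents in (C1) and (C2).

\section{Lower bounds}

The next theorem shows that the constant in (\ref{upper}) cannot be improved.

\begin{thm} \label{thm2}
Consider a regular family and a prior.

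{\rm (a)} Under {\rm (C3)}, every procedure satisfies $\liminf_{N \rightarrow \infty} B_N/(\log N)^2 \geq \Lambda(v)$.

{\rm (b)} If $d \geq 2$, or if $d=1$ and {\rm (C3)} holds, then every universal procedure satisfies
$$\liminf_{N \rightarrow \infty} \frac{B_N}{(\log N)^2} \geq \Lambda(w).$$
\end{thm}

Any one-parameter family may be placed in the collection of Theorem \ref{thm1}(b).
Hence under (C1)--(C3), $\Lambda(w)$ is exactly the best constant of a universal procedure.
If $w>v$ at some point, then by continuity $\Lambda(w)>\Lambda(v)$ for a prior concentrated near that point.
This proves the following characterization.

\begin{thm} \label{thm3}
A family satisfying {\rm (C1)--(C3)} has an efficient universal procedure if and only if either $\rho \equiv 1$, or $d=1$ and $\rho(\theta) \geq \frac12$ for all $\theta$.
\end{thm}

Theorem \ref{thm1}(b) covers uncountably many one-parameter families, but not all of them at once.
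This is unavoidable.

\begin{thm} \label{thm4}
Let $K=2$. For every universal procedure there are a one-parameter regular family and a prior for which {\rm (\ref{upper})} fails.
\end{thm}

\section{Examples}

In Examples 1--4, MEC is one and the same procedure, that of Theorem \ref{thm1}(b) with the empty collection.

\smallskip
{\sc Example} 1.
Consider a minimal exponential family of any dimension, on the interior of its natural parameter space, with the reward as its first canonical statistic.
In the mean-value parametrization (C1)--(C3) hold and $v=\sigma^2$, so MEC is efficient.
This covers the one-parameter families of SSMC and normal rewards with unequal variances, for which Chan (2020) used separate procedures.
It also covers gamma and inverse Gaussian rewards with unequal shapes, and multinomial rewards on an unknown finite set.

\smallskip
{\sc Example} 2.
Consider the double exponential densities $\frac{1}{2\tau}e^{-|y-\mu|/\tau}$, with an unknown $\tau$ common to all arms.
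The derivative in (C1) is H\"older continuous with exponent $\frac12$.
Condition (C3) holds because $D(F_\mu|F_{\mu+t}) = |t|/\tau+e^{-|t|/\tau}-1$.
Here $v=\tau^2$ and $\sigma^2=2\tau^2$.
Hence $\rho=\frac12$, and MEC is efficient for every $\tau$.

\smallskip
{\sc Example} 3.
If each arm in Example 2 has its own scale, then $\theta=(\mu,\tau)$ and $d=2$, while $v$ and $\sigma^2$ are unchanged.
Every universal procedure has asymptotically at least twice the minimum Bayes risk, and MEC has exactly twice.

\smallskip
{\sc Example} 4.
A logistic location family has $\rho=9/\pi^2$, so MEC is efficient.
A $t$ location family with $m>2$ degrees of freedom has $\rho = 1-6/[m(m+1)]$.
It has an efficient universal procedure if and only if $m \geq 3$.
At $m=2.5$ the risk of MEC is asymptotically about 1.16 times the minimum, whereas $1/\rho$ is about 3.18.

\section{Discussion}

The gain over the sample mean comes from the assumption that all arms belong to one family, even though nothing else is known about that family.
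With one parameter this makes the two best arms resemble each other, so that the biases of an incorrect estimator largely cancel.
With more parameters two arms can have nearly equal means and quite different distributions.
A family can then agree with a model at the leader and depart from it very slowly at the challenger.
The proof of Theorem \ref{thm2} shows that this possibility removes the whole gain.

Our results concern the Bayes risk at a known horizon, as in Lai (1987).
MEC does not attain the Lai--Robbins bound at fixed parameters, and by Appendix B no universal procedure for two arms can attain it in all the families where SSMC does.
The tuning of MEC was chosen to keep the proofs short, and we make no claim about its performance at moderate $N$.

\section{Proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm4}}

Fix a regular family and a prior with support $Q$.
We denote by $c$ and $C$ positive constants that may depend on the family, the prior and $K$, but not on $N$ or on the parameters in $Q$.
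Statements are for large $N$.
Let $\dot\ell_\theta$ be the score and $e_1$ the first unit vector.
Besides the inequalities of Hoeffding and Bernstein we use the DKW inequality: the empirical distribution $\wht F_n$ of $n$ observations from $F$ satisfies $P(\|\wht F_n-F\|>x) \leq 2e^{-2nx^2}$, see Massart (1990).

Let $\bth=(\theta_1,\ldots,\theta_K)$ and $\Delta=\mu_1-\mu_2$.
Relabelling the arms at random does not change $B_N$, so we may assume that the procedure treats them symmetrically. Then
\begin{equation} \label{sym}
B_N = K(K-1) \int_{\{\mu_1 = \max_k \mu_k\}} \Delta\, EN_2 \prod_k h(\theta_k)\, d\bth .
\end{equation}
Let $\omega$ consist of all coordinates of $\bth$ except $\mu_1$, and write $\Delta=N^{-\xi}$.
Since $d\bth = L\Delta\, d\xi\, d\omega$, the part of $B_N/L^2$ with $N^{-1/2} \leq \Delta \leq 1$ is
\begin{equation} \label{scale}
K(K-1) \int_0^{1/2}\!\! \int \frac{\Delta^2 EN_2}{L}\, {\bf 1}_{\{\mu_1 = \max_k \mu_k\}} \prod_k h(\theta_k)\, d\omega\, d\xi .
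\end{equation}
The weight multiplying $\Delta^2EN_2/L$ is bounded, has bounded support, and converges almost everywhere to its value at $\mu_1=\mu_2$.
If $\Delta^2EN_2/L$ is replaced by $2\kappa(\xi,\theta_2)$ for a bounded $\kappa$, then (\ref{scale}) tends to $\Lambda(4\int_0^{1/2}\kappa\, d\xi)$.
For the functions in (\ref{kappa}),
\begin{equation} \label{ints}
4\int_0^{1/2}\!\kappa_0\, d\xi = v, \qquad 4\int_0^{1/2}\!\kappa_2\, d\xi = \sigma^2, \qquad
4\int_0^{1/2}\!\max(\kappa_0,\kappa_1)\, d\xi = w \mbox{ if } d=1.
\end{equation}
To check the last identity for $\rho<\frac12$, note that $\kappa_1-\kappa_0$ falls linearly from $\sigma^2(\frac12-\rho)$ with slope $-2\sigma^2(1-\rho)$.
The left-hand side is therefore $v+\sigma^2(\frac12-\rho)^2/(1-\rho) = \sigma^2/[4(1-\rho)]$.

\begin{lem} \label{lem1}
The following hold on any compact subset of $\Theta$.

{\rm (a)} $c|\theta-\theta'| \leq \|F_\theta-F_{\theta'}\| \leq C|\theta-\theta'|$.

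{\rm (b)} If $|\phi(y)| \leq 1+|y|$, then $\nabla E_\theta\phi = E_\theta(\phi\dot\ell_\theta)$.
This gradient is bounded and H\"older continuous, with constants and exponent not depending on $\phi$.

{\rm (c)} $v$ and $\sigma^2$ are continuous, and $0<v\leq\sigma^2$.
\end{lem}

{\sc Proof}.
By (C1), $f_\theta$ is continuously differentiable in $L^1$, with derivative $f_\theta\dot\ell_\theta$.
Hence $F_\theta$ is continuously differentiable in $\|\cdot\|$, and the derivative is injective because $I(\theta)$ is non-singular.
This gives (a) for nearby pairs.
For the other pairs we use compactness and that $\theta \mapsto F_\theta$ is one-to-one.

For bounded $\phi$ the gradient in (b) is $2\int\phi\sqrt{f_\theta}\,\nabla\sqrt{f_\theta}$.
For general $\phi$ we truncate; by (C2) and the Cauchy--Schwarz inequality, the expectations and their gradients converge locally uniformly.
H\"older continuity follows from (C1) and the consequence of H\"older's inequality
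$$\int(1+|y|)^2(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2 \leq C\Big[\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\Big]^{\delta/(2+\delta)}.$$

Taking $\phi(y)=y$ gives $E_\theta(Y\dot\ell_\theta)=e_1$, and so $v \leq \sigma^2$ by the Cauchy--Schwarz inequality.
Continuity follows from (C1) and the uniform integrability of $Y^2$. $\square$

\medskip
The next lemma supplies the list.
Part (b) uses trigonometric moments, whose efficiency was studied by Feuerverger and McDunnough (1981).
We say that $T$ is {\it correct near} $\theta^0$ if $T(F_\theta)=\mu$ for all $\theta$ in a neighborhood of $\theta^0$.

\begin{lem} \label{lem2}
{\rm (a)} For each regular family there is a countable set of smooth functionals with this property:
for all $\theta^0$ and $\eta>0$, some member is correct near $\theta^0$ and has $V(F_{\theta^0})<v(\theta^0)+\eta$.

{\rm (b)} One countable set has this property for all symmetric location families.
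\end{lem}

{\sc Proof}.
(a) Given $\theta^0$, take a bounded $\Phi:\bR\rightarrow\bR^d$ close to $I(\theta^0)^{-1}\dot\ell_{\theta^0}$ in $L^2(F_{\theta^0})$.
By Lemma \ref{lem1}(b), the derivative of $\theta\mapsto E_\theta\Phi$ at $\theta^0$ is close to the identity, and this map has a local inverse with a H\"older continuous derivative.
Let $H$ be the first coordinate of the inverse, multiplied by a smooth cutoff equal to 1 near $E_{\theta^0}\Phi$.
Then $T$ is a smooth functional that is correct near $\theta^0$.
If the approximation is close enough, then $V(F_\theta)<v(\theta)+\eta$ at $\theta^0$, and hence near $\theta^0$.
For each rational $\eta$, countably many such neighborhoods cover $\Theta$.

(b) Let $S(y)=\sum_m a_m\sin(b_my)$ be a finite sum with rational $a_m$ and $b_m$, and let $\Phi$ have coordinates $\cos(b_my)$ and $\sin(b_my)$.
Then $S(y-\mu)=\Psi(\mu,\Phi(y))$, where $\Psi(\mu,z)$ is smooth and is linear in $z$.
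By the implicit function theorem, $\{\Psi=0,\ \partial_\mu\Psi\neq0\}$ is covered by countably many open sets, in each of which $\Psi(\mu,z)=0$ is equivalent to $\mu=H(z)$ for a smooth $H$ with compact support.
We take all the resulting pairs $(\Phi,H)$, over all $S$.

Consider a symmetric location family and let $Z=Y-\theta^0$ under $F_{\theta^0}$.
The score is an odd function of $Z$.
The functions $S$ are dense among the odd functions in $L^2(F)$, by uniqueness of Fourier transforms, so we can take $S(Z)$ close to the score.
By Lemma \ref{lem1}(b), $ES'(Z)=E[S(Z)\dot\ell_{\theta^0}]$, which is close to $I(\theta^0)>0$.
By symmetry $\Psi(\theta,E_\theta\Phi)=0$ for all $\theta$, and there $\partial_\mu\Psi=-ES'(Z)\neq0$.
One of our functionals is thus correct near $\theta^0$.
Its variance is $ES^2(Z)/[ES'(Z)]^2$, which is close to $1/I(\theta^0)=v(\theta^0)$. $\square$

\subsection{Proof of Theorem \ref{thm1}}

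For part (b), the list enumerates the set in Lemma \ref{lem2}(b) together with the sets in Lemma \ref{lem2}(a) for the given families.
Lemmas \ref{lem3}--\ref{lem7} hold for any list.

\begin{lem} \label{lem3}
Consider $n$ observations from $F=F_\theta$, $\theta\in Q$, and let $\epsilon\leq a\leq1/\epsilon$.
If $x\leq L^{-1/8}$, then for either sign their mean $\bar Y$ at resolution $x$ satisfies
\begin{equation} \label{devY}
P\{\pm(\bar Y-\mu)\geq ax\}\leq\exp\Big[-\frac{(1-3\epsilon)na^2x^2}{2\sigma^2}\Big].
\end{equation}
If $j$ is active, then
\begin{equation} \label{crude}
P\{|T_j(\wht F_n)-T_j(F)|>sL/\sqrt n\}\leq N^{-4},
\end{equation}
and if in addition $n^{-1/2}\leq x\leq N^{-\epsilon}$, then
\begin{equation} \label{devT}
P\{\pm[T_j(\wht F_n)-T_j(F)]\geq ax\}\leq\exp\Big[-\frac{(1-3\epsilon)na^2x^2}{2V_j(F)+\epsilon}\Big]+N^{-4}.
\end{equation}
\end{lem}

{\sc Proof}.
Clipping does not increase the variance, and it changes the mean by at most $C(x/\epsilon^3)^{1+\delta}\leq\epsilon^2x\leq\epsilon ax$.
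Bernstein's inequality at deviation $(1-\epsilon)ax$ has denominator at most $2\sigma^2+2a\epsilon^3\leq2\sigma^2(1+\epsilon)$.
This gives (\ref{devY}).

By Hoeffding's inequality applied to each coordinate, the average of $\Phi$ is within $L/\sqrt n$ of $E_F\Phi$, except with probability $2s\exp[-L^2/(2s^3)]\leq N^{-4}$.
This gives (\ref{crude}).
On the same event, $T_j(\wht F_n)-T_j(F)$ differs from its linear term by at most $s(Lx)^{1+1/s}$.
This is at most $\epsilon^2x$, since $x^{1/s}\leq N^{-\epsilon/s}$.
The linear term is an average of centered variables with variance $V_j(F)$, bounded by $2s^2$.
Bernstein's inequality gives (\ref{devT}). $\square$

\medskip
We regard all the batches and samples that MEC might request as generated in advance, independently of one another and without regard to the horizon.
Let $\cE$ be the event that the following hold for every arm and every active $j$.

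\smallskip
\noindent (E1) At each elimination level with $x_i\geq1/N$, the batch mean has error less than $x_i$.

\smallskip
\noindent (E2) The estimates computed from the arm's batch at level $i_1$ of step 1 satisfy
$\sigma^2\leq\wht\sigma^2\leq\sigma^2+2\epsilon$ and $V_j+\frac\epsilon2\leq\wht V_j\leq V_j+2\epsilon$.

\smallskip
\noindent (E3) For $L^4\leq t\leq N$, the two estimates in step 3(c) differ from $T_j(F_k)$ and $\mu_k$ respectively by less than $L^{3/2}/\sqrt t$.

\begin{lem} \label{lem4}
$P(\cE)\geq1-N^{-2}$.
\end{lem}

{\sc Proof}.
For (E1) and (E3) we apply (\ref{devY}) with $a=1$, (\ref{crude}) and a union bound.
The batch in (E2) has at least $L^{11/2}$ observations.
Consider its averages of the clipped reward, of the square of the clipped reward, and of the coordinates of each active $\Phi$ and their pairwise products.
By Hoeffding's inequality all are within $1/L$ of their expectations, except with probability $N^{-3}$.
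Then $\wht\sigma^2-\epsilon=\sigma^2+O(L^{-3/4}+L^{-\delta/4})$.
By (\ref{size}) the error in $\nabla H$ is at most $s(\sqrt s/L)^{1/s}\leq2se^{-s}$, so the error in $V_j$ is at most a fixed power of $s$ times $e^{-s}$.
Both errors are $o(\epsilon)$. $\square$

\medskip
Suppose from now on that arm 1 is the best arm.
On $\cE$ it is never discarded, and an arm with gap at least $4x_i$ does not survive level $i$.
In Lemmas \ref{lem5} and \ref{lem7} we suppose that the survivors of step 1 are arms 1 and 2, and that
\begin{equation} \label{range}
N^{-1/2}\leq\Delta\leq4L^{-2}.
\end{equation}
Let $\cP$ be the event that arm 1 is the leader and $|\hD-\Delta|\leq2\epsilon\hD$.

\begin{lem} \label{lem5}
Conditionally on step {\rm 1}, $P(\cP)\geq1-e^{-c\sqrt L}$ and $Ex_\iota^{-4}\leq C(\epsilon\Delta)^{-4}$.
\end{lem}

{\sc Proof}.
Let $D_i$ be the mean of arm 1 minus that of arm 2.
Call a pilot level accurate if both means have error less than $x_i$.
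The levels are independent, and by (\ref{devY}) each is inaccurate with probability at most $p=4e^{-c\sqrt L}$.
Let $i_*$ be the first $i\geq i_1$ with $x_i\leq\epsilon\Delta/2$.
Then $x_{i_*}\geq\epsilon\Delta/4$ and $i_*\leq2L$.
An accurate level $i\geq i_*$ has $D_i>\Delta-2x_i\geq x_i/\epsilon$, and so stops the pilot.
Hence $P(\iota\geq i_*+m)\leq p^m$, which gives the moment bound.

With probability at least $1-2Lp$ all levels up to $i_*$ are accurate.
In that case $|D_\iota-\Delta|<2x_\iota\leq2\epsilon|D_\iota|$.
This forces $0<D_\iota<1/L$, and $\cP$ occurs. $\square$

\medskip
Define the bias of $T_j$, and the set on which it changes quickly, by
$$u_j(\theta)=T_j(F_\theta)-\mu,\qquad A_j=\{\theta\in Q:|\nabla u_j(\theta)|>1/L\}.$$
The next lemma says that on $A_j$ the bias is rarely small.
It requires no relation between the family and the functional.

\begin{lem} \label{lem6}
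Let $j$ be active and let $r=L^{-2s}$.
If $\theta\in Q$ and $|\theta'-\theta|\leq r\sqrt d$, then $|\nabla u_j(\theta')-\nabla u_j(\theta)|\leq Cs^2L^{-2}$.
Moreover
\begin{equation} \label{occam}
\int_{A_j}\min(N,u_j^{-2})\,d\theta\leq CL^{3s}\sqrt N.
\end{equation}
\end{lem}

{\sc Proof}.
By the chain rule, (\ref{size}) and Lemma \ref{lem1}(b), the difference of the gradients is at most $Cs^2|\theta'-\theta|^{1/s}$, once $1/s$ is below the exponent in Lemma \ref{lem1}(b).
This gives the first claim.

Cover $Q$ by at most $Cr^{-d}$ cubes of side $r$.
If a cube meets $A_j$, then some partial derivative of $u_j$ has constant sign and absolute value at least $1/(2L\sqrt d)$ throughout the cube.
Integrating first in that coordinate, we see that the part of the cube where $|u_j|\leq\beta$ has volume at most $CL\beta r^{d-1}$.
Hence $A_j\cap\{|u_j|\leq\beta\}$ has volume at most $CL\beta/r\leq CL^{3s}\beta$.
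Put $\beta=t^{-1/2}$ and integrate over $0<t<N$ to obtain (\ref{occam}). $\square$

\begin{lem} \label{lem7}
Condition on steps {\rm 1} and {\rm 2}, and suppose that {\rm (E2)} holds.
Let $j\geq1$ be any of the challenges in step {\rm 3}.

{\rm (a)} On $\cP$, the leader loses challenge $0$ with probability at most $L^{-1}$.
The same is true of challenge $j$ if $d=1$ and $u_j(\theta_1)=u_j(\theta_2)=0$.

{\rm (b)} Suppose that arm $2$ is the leader, and let $\pi=CN^{-3\epsilon}/(N\Delta^2)$.
It wins challenge $0$ with probability at most $\pi$.
It wins challenge $j$ with probability at most $\sqrt N\pi$, and at most $\pi$ if $\theta_2\notin A_j$.
\end{lem}

{\sc Proof}.
We apply Lemma \ref{lem3} with $x=\hD$, noting that $V_j\leq s^4$ and $n_j\hD^2\geq\epsilon^2L$.
Except with probability $O(N^{-3})$, the estimates from the reference sample have errors less than $\epsilon\hD$.
By DKW, with a similar exception, both empirical distributions in iii.\ are within $\frac14L^{1/4}\hD$ of the true ones.
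These exceptions are absorbed in the stated bounds, and we exclude them.

(a) Here $\Delta\geq(1-2\epsilon)\hD$.
Comparison i.\ or ii.\ can fail only if the challenger's estimate has error at least $\epsilon\hD$.
By (\ref{devY}), (\ref{devT}) and (E2), this has probability $O(e^{-10\epsilon^3L}+N^{-4})=o(L^{-1})$.
When $d=1$, Lemma \ref{lem1}(a) gives $\|F_1-F_2\|\leq C\Delta$, and so iii.\ holds.

(b) Comparison i.\ requires the estimate of $\mu_1$ to be too low by at least $\Delta+(1-5\epsilon)\hD$.
If $\Delta>\hD/\epsilon$, then (\ref{devY}) with $a=1/\epsilon$ bounds the probability by $e^{-10L/\epsilon}$, for every challenge.
Assume therefore that $\Delta\leq\hD/\epsilon$, so that $e^{-b}\leq1/(N\epsilon^2\Delta^2)$.
For $0\leq y\leq L$,
\begin{equation} \label{slack}
(1-3\epsilon)(1-6\epsilon)^2(y+20\epsilon L)\geq y+4\epsilon L.
\end{equation}
Apply (\ref{devY}) with $a=1-6\epsilon$, and (\ref{slack}) with $y=b^+$ for challenge 0 and $y=(b-\frac L2)^+$ for challenge $j$.
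Since $\epsilon^{-2}\leq N^\epsilon$, we obtain the bounds $\pi$ and $\sqrt N\pi$.

Finally let $\theta_2\notin A_j$.
If iii.\ holds, then $\|F_1-F_2\|\leq2L^{1/4}\hD$.
By Lemma \ref{lem1}(a) and $\hD\leq N^{-\epsilon}$,
$$|\theta_1-\theta_2|\leq CL^{1/4}\hD\leq L^{-2s}.$$
By Lemma \ref{lem6}, $|\nabla u_j|\leq2/L$ on the segment from $\theta_2$ to $\theta_1$, and so
$$T_j(F_2)-T_j(F_1)=-\Delta+u_j(\theta_2)-u_j(\theta_1)\leq CL^{-3/4}\hD\leq\epsilon\hD.$$
Comparison ii.\ then requires the estimate of $T_j(F_1)$ to be too low by at least $(1-6\epsilon)\hD$.
By (\ref{devT}), (E2) and (\ref{slack}) with $y=b^+$, this has probability at most $\pi$. $\square$

\medskip
{\sc Proof of Theorem} \ref{thm1}.
We bound (\ref{sym}).
The region $\Delta<N^{-1/2}$ contributes $O(1)$ because $N_2\leq N$.
By Lemma \ref{lem4} the complement of $\cE$ contributes $o(1)$.
On $\cE$, step 1 takes at most $CL^{3/2}\min(L^{1/4}+\Delta^{-2},L^4)$ observations from arm 2, which contributes $O(L^{7/4})$.
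Arm 2 survives step 1 only if $\Delta<4L^{-2}$.
It remains to count, under (\ref{range}), the observations from arm 2 after step 1 on $\cE$.
Let $W$ be the number taken in steps 3(b) and 3(c), after arm 2 has won a challenge as leader, and let $M$ be the number of others.
We set $W=M=0$ outside $\cE$.

By (E3), the alarm for $T_j$ is raised once $t\geq L^4$ and $4L^{3/2}/\sqrt t\leq|u_j(\theta_2)|$.
A win in challenge $j$ therefore adds at most $CL^4[1+\min(N,u_j^{-2}(\theta_2))]$ to $W$, and no win adds more than $N$.
By Lemma \ref{lem7}(b),
$$EW\leq\frac{CN^{-3\epsilon}}{\Delta^2}\Big\{1+s+\frac{L^4}{\sqrt N}\sum_{j\ {\rm active}}{\bf 1}_{A_j}(\theta_2)[1+\min(N,u_j^{-2}(\theta_2))]\Big\}.$$
The integral of $1/\Delta$ over (\ref{range}) is at most $L$.
By (\ref{occam}), $W$ contributes at most $CsL^{5+3s}N^{-3\epsilon}$ to (\ref{sym}).
This tends to 0, since $s\log L=o(\epsilon L)$.

We turn to $M$.
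On $\cE$ the fallback takes at most $CL^{3/2}/\Delta^2$ observations from arm 2.
Suppose first that the survivors are arms 1 and 2.
By Lemmas \ref{lem5} and \ref{lem7}(a), the fallback is reached with probability $O(1/L)$.
The pilot takes at most $C\sqrt Lx_\iota^{-2}$ observations, with expectation $O(\sqrt L/(\epsilon\Delta)^2)$.
Outside $\cP$, the samples compared in step 3 have size at most $CL^2/\hD^2\leq CL^2x_\iota^{-2}$, and we apply Lemma \ref{lem5} with the Cauchy--Schwarz inequality.
These three parts of $EM$ are all $o(L/\Delta^2)$, uniformly.
On $\cP\cap\cE$, step 3 takes at most $n_0$ observations from arm 2, and
\begin{equation} \label{n0}
\Delta^2n_0/L\leq2\kappa_2(\xi,\theta_2)+O(\epsilon).
\end{equation}

It follows that $EM\leq CL^{3/2}/\Delta^2$ in all cases.
Given $\theta_1$ and $\theta_2$, the prior probability that a third mean lies within $4L^{-2}$ of $\mu_1$ is $O(L^{-2})$.
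Such parameters contribute $O(L^{1/2})$ through $M$.
For all other parameters no third arm survives on $\cE$, and so $\Delta^2EM/L\leq2\kappa_2+o(1)$ uniformly.
Part (a) follows from (\ref{scale}) and (\ref{ints}).

For part (b), let $d=1$ and fix $\theta_2$ and $0<\xi<\frac12$.
Let $T_j$ be correct near $\theta_2$.
For large $N$, $j$ is active, $u_j(\theta_1)=u_j(\theta_2)=0$, and $\hD\leq N^{-\epsilon}$ on $\cP$.
By Lemma \ref{lem7}(a) arm 1 wins challenge $j$ except with probability $O(1/L)$, and by (E3) no alarm follows.
Step 3 then takes at most $n_j$ observations from arm 2, whether or not challenge $j$ is reached.
Hence, in the absence of a third mean within $4L^{-2}$ of $\mu_1$,
$$\limsup_{N\rightarrow\infty}\Delta^2EM/L\leq2\max\{V_j(F_{\theta_2})(1-2\xi),\ \kappa_1\}.$$
By Lemma \ref{lem2}, the infimum of the right-hand side over such $j$ is at most $2\max(\kappa_0,\kappa_1)$.
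The uniform bound from part (a) allows us to take the upper limit inside (\ref{scale}), and (\ref{upper}) follows from (\ref{ints}). $\square$

\subsection{Proof of Theorem \ref{thm2}}

Consider two configurations $(F_k)$ and $(F_k')$, with expectations $E$ and $E'$.
Garivier, M\'enard and Stoltz (2019) showed that for any statistic $Z\in[0,1]$ of the $N$ observations, $\sum_k(EN_k)D(F_k|F_k')$ is at least the Kullback--Leibler information between Bernoulli distributions with means $EZ$ and $E'Z$.
Taking $Z=1-N_2/N$ gives
\begin{equation} \label{GMS}
\sum_k(EN_k)D(F_k|F_k')\geq\Big(1-\frac{EN_2}N\Big)\log\frac N{N-E'N_2}-\log2.
\end{equation}

We first construct the families in which the second configuration will lie.
Fix $0<\eta<1$; constants may now depend on $\eta$.
Let $\Theta'\supset Q$ be open with compact closure in $\Theta$, and let $Q'\subset\Theta$ be a compact neighborhood of this closure.
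Let $\psi(y)$ be $y$ clipped at a fixed level, and let $\lambda(\theta)={\rm Cov}_\theta(Y,\psi(Y))$.
By (C2), if the level is high enough, then $\lambda>0$ and $\Var_\theta(\psi)/\lambda^2\leq(1+\frac\eta2)/\sigma^2$ on $Q'$.
For $\theta\in Q'$ and small $|t|$, let $F[\theta,t]$ have density
$$f_\theta(y)\{1+t[\psi(y)-E_\theta\psi]/\lambda(\theta)\}.$$
Its mean is $\mu+t$.
Since $\psi$ is bounded, a Taylor expansion shows that for small $|t|$ and $|t'|$,
\begin{equation} \label{KL}
D(F[\theta,t]\,|\,F[\theta,t'])\leq(1+\eta)\frac{(t'-t)^2}{2\sigma^2(\theta)}.
\end{equation}
For a smooth function $\gamma$ with $\sup|\gamma|$ small, define
$$F_\theta^\gamma=F[\theta-\gamma(\theta)e_1,\gamma(\theta)],\qquad\theta\in\Theta'.$$

\begin{lem} \label{lem8}
The family $F^\gamma$ is regular if $d=1$.
It is also regular if $d\geq2$, $\gamma$ has compact support in $\Theta'$, and $\sup|\gamma|+\sup|\nabla\gamma|$ is small enough.
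\end{lem}

{\sc Proof}.
The mean of $F^\gamma_\theta$ is $\mu$, and (C2) holds because the factor multiplying the density is bounded.
By Lemma \ref{lem1}(b), $E_\theta\psi$ and $\lambda(\theta)$ have H\"older continuous gradients.
Hence the square root of this factor has a locally H\"older continuous derivative in the supremum norm, and the smoothness in (C1) follows.

If $d=1$, then the parameter is the mean.
The family is thus one-to-one, and its score is non-zero because it has covariance 1 with $Y$.
In the second case, $\theta\mapsto F^\gamma_\theta-F_\theta$ vanishes outside the support of $\gamma$.
Its derivative in $\|\cdot\|$ tends to 0 uniformly with $\sup|\gamma|+\sup|\nabla\gamma|$.
The lower bound of Lemma \ref{lem1}(a) therefore persists for $F^\gamma$, with a smaller constant.
It implies that the family is one-to-one and has non-singular information. $\square$

\medskip
{\sc Proof of Theorem} \ref{thm2}.
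We work along a sequence of horizons that attains the lower limit, and we may assume that $B_N=O(L^2)$ along it.
Call $\bth^0$ a {\it tie} if $h(\theta_k^0)>0$ for all $k$, $\mu_1^0=\mu_2^0>\mu_k^0$ for $k\geq3$, and $\theta_1^0\neq\theta_2^0$ in case $d\geq2$.
The ties carry all of the limiting weight in (\ref{scale}).

Fix a tie and a small $r>0$.
The closed ball of radius $r$ about $\theta_2^0$ is to lie in $\{h>0\}$, and is to exclude $\theta_k^0$ for $k\geq3$, as well as $\theta_1^0$ if $d\geq2$.
Let $\chi$ be smooth with values in $[0,1]$, equal to 0 outside this ball and to 1 within distance $r/2$ of its center, with $|\nabla\chi|\leq4/r$.
Let $\omega$ range over a sufficiently small neighborhood of the tie, $\xi$ over a compact subinterval of $(0,\frac12)$, and an auxiliary variable $U$ over $[1,2]$.
Convergence in measure refers to Lebesgue measure in $(\xi,\omega,U)$.

In each of three cases we define a one-to-one map $(\bth,U)\mapsto(\bth',a)$.
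The real number $a$ indexes a regular family, and $F_k'$ is the member of that family with parameter $\theta_k'$.
Unless otherwise stated $\theta_k'=\theta_k$ and $F_k'=F_k$.
We denote by $J$ a lower bound for the absolute Jacobian of the map.

\smallskip
Case 0: {\it the original family, under} (C3).
Every $a$ indexes the original family.
Let $a=U$ and
$$\theta_2'=\theta_2+(1+\eta)\Delta\,I(\theta_2^0)^{-1}e_1/v(\theta_2^0).$$
Then $\mu_2'-\mu_1'=\eta\Delta$ and $J=\eta$.
By (C3), $D(F_2|F_2')\leq(1+2\eta)^3\Delta^2/[2v(\theta_2)]$.

\smallskip
Case 1: {\it crossing families, for} $d=1$.
For $|a-\mu_2^0|\leq r/2$ take the family $F^\gamma$ with
$$\gamma(\mu)=(1+\eta^{-1})(\mu-a)\chi(\mu).$$
It is regular for small $r$.
Let $a=\mu_1+UN^{-1/2}$, and $\mu_k'=a+\eta(a-\mu_k)$ for $k=1,2$. Then
\begin{equation} \label{cross}
F_k'=F[\mu_k,(1+\eta)(a-\mu_k)],\quad k=1,2.
\end{equation}
We have $\mu_2'-\mu_1'=\eta\Delta$ and $J=\eta^2N^{-1/2}$.
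By (\ref{KL}), $D(F_1|F_1')=O(1/N)$ and $D(F_2|F_2')\leq(1+2\eta)^3\Delta^2/[2\sigma^2(\theta_2)]$.

\smallskip
Case 2: {\it slowly departing families, for} $d\geq2$.
Let $z$ denote the second coordinate of $\theta$.
For $|a-z_2^0|\leq r/2$ take the family $F^\gamma$ with
$$\gamma(\theta)=\chi(\theta)e^{-1/(z-a)}{\bf 1}_{\{z>a\}}.$$
Both $\gamma$ and $\nabla\gamma$ tend to 0 uniformly as $r\rightarrow0$, so it is regular for small $r$.
Let
$$t=(1+\eta U)\Delta,\qquad\theta_2'=\theta_2+te_1,\qquad a=z_2-1/\log(1/t).$$
Then $\gamma(\theta_2')=t$, so that $F_2'=F[\theta_2,t]$ and $\mu_2'-\mu_1'\geq\eta\Delta$.
The absolute Jacobian is $\eta\Delta/[t(\log t)^2]$, and we can take $J=cL^{-2}$.
By (\ref{KL}), $D(F_2|F_2')\leq(1+2\eta)^3\Delta^2/[2\sigma^2(\theta_2)]$.

\smallskip
Let $B_N^a$ be the Bayes risk in family $a$ under the prior $h$, and let ${\cal A}_N=\{a:B_N^a\leq N^{\eta/2}\}$.
This set is measurable, since the regret at a fixed horizon is continuous in $(\bth',a)$.
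Each $a$ belongs to ${\cal A}_N$ for all large $N$.
In Case 0 this follows from $B_N=O(L^2)$, and in Cases 1 and 2 from universality.
By bounded convergence, the Lebesgue measure of the indices outside ${\cal A}_N$ tends to 0.
In each case $a$ is one of the coordinates $(\omega,U)$ shifted by a function of the other coordinates and $\xi$.
Hence $\{a\notin{\cal A}_N\}$ has measure tending to 0.

Let $R_N'$ be the regret under $(F_k')$.
The prior density is bounded below at $\bth'$, so a change of variables gives
$$\int_{\{a\in{\cal A}_N\}}R_N'\,JL\Delta\,d\xi\,d\omega\,dU\leq C\int_{{\cal A}_N}B_N^a\,da\leq CN^{\eta/2}.$$
By Markov's inequality, $R_N'\leq N^\eta/(J\Delta)$ outside a set of measure tending to 0.
Under $(F_k')$ arm 2 is best by at least $\eta\Delta$.
Outside that set we therefore have
\begin{equation} \label{miss}
N-E'N_2\leq N^\eta/(\eta J\Delta^2).
\end{equation}

If $EN_2\leq L^2/\Delta^2$, then $EN_2/N\rightarrow0$, and (\ref{GMS}) and (\ref{miss}) give
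$$(EN_2)D(F_2|F_2')\geq(1-2\xi-\eta)L+\log J-o(L).$$
Here we have used that arm 1 contributes $O(1)$ to (\ref{GMS}) in Case 1, and nothing in the other cases.
It follows that in Case $i$, outside a set of measure tending to 0,
\begin{equation} \label{local}
\Delta^2EN_2/L\geq2\kappa_i(\xi,\theta_2)-C_0\eta,
\end{equation}
with $C_0$ depending only on $\max_Q\sigma^2$.
This is also true when $EN_2>L^2/\Delta^2$.

Countably many of our neighborhoods and subintervals cover the ties and $(0,\frac12)$.
So (\ref{local}) holds on their whole product, outside a set of measure tending to 0.
Apply Fatou's lemma for convergence in measure to (\ref{scale}), let $\eta\rightarrow0$, and use (\ref{ints}).
Case 0 gives (a).
Cases 0 and 1 together give (b) for $d=1$, and Case 2 gives (b) for $d\geq2$. $\square$

\subsection{Proof of Theorem \ref{thm4}}

Start from a double exponential location family and any prior $h$, so that $\Lambda(w)=\frac12\Lambda(\sigma^2)$.
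Fix $\eta$ and $\psi$ as in Section 7.2.
For small $t>0$ consider the family $\{F[\mu,t]\}$, parametrized by its mean $\mu+t$, with $\mu$ having density $h$.
It is regular by Lemma \ref{lem8} with $\gamma\equiv t$.
Let $B_{N,t}$ be its Bayes risk and $\Lambda_t$ its constant in (\ref{upper}).
Its variance and Fisher information converge uniformly on $Q$ as $t\rightarrow0$, so $\Lambda_t\rightarrow\frac12\Lambda(\sigma^2)$.

Take finitely many of the neighborhoods in Case 1 that carry all but $\eta$ of the limiting weight in (\ref{scale}).
Let $t_0$ be small compared with their radii $r$.
We repeat Case 1 with $t\in(0,t_0)$ in place of $U$, with $F_k=F[\mu_k,t]$, and with
$$a=\mu_1+t/(1+\eta),\qquad\mu_k'=a+\eta(a-\mu_k).$$
By (\ref{cross}), $F_1'=F_1$ and $F_2'=F[\mu_2,t+(1+\eta)\Delta]$.
The bound on $D(F_2|F_2')$ is unchanged, by (\ref{KL}), but the Jacobian is now a positive constant.
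Hence (\ref{local}) holds with $\kappa_2$, outside a set of $(\xi,\omega,t)$ of measure tending to 0.

Pass to a subsequence along which these measures are summable.
By the Borel--Cantelli lemma, Fubini's theorem and Fatou's lemma, for almost all $t\in(0,t_0)$,
$$\limsup_{N\rightarrow\infty}B_{N,t}/L^2\geq\Lambda(\sigma^2)-C_1\eta,$$
where $C_1$ does not depend on $\eta$.
For $\eta$ small, and then $t$ small, the right-hand side exceeds $\Lambda_t$. $\square$

\appendix
\section{Attaining (\ref{eff}) when the family is known}

Fix a regular family, a prior and $\eta>0$.
By Lemma \ref{lem2}(a), $Q$ is covered by finitely many open sets, on each of which some smooth functional equals the mean and has $V\leq v+\eta$.
After step 1 of MEC, estimate the parameter of each survivor by minimizing $\|\wht F-F_\theta\|$ over $Q$, with $\wht F$ the empirical distribution of its last batch.
By DKW and Lemma \ref{lem1}(a), the error is $O(1/L)$ except with probability $N^{-3}$.
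We add this requirement to (E2).
Since the cover has a positive Lebesgue number, we can then select for each survivor a set containing its parameter, together with the functional of that set.

In step 3 perform challenge 0 only.
If $\hD\leq N^{-\epsilon}$, replace the mean of each arm by the empirical value of its selected functional, and replace $\wht\sigma^2$ by the challenger's $\wht V$.
The parts of Lemma \ref{lem7} on challenge 0 remain true, with (\ref{devT}) in place of (\ref{devY}).
The left-hand side of (\ref{n0}) remains bounded, and for each fixed $\xi$ its upper limit is at most $2(v+\eta)(1-2\xi)$.
The proof of Theorem \ref{thm1} now gives $\limsup B_N/L^2\leq\Lambda(v+\eta)$.
Since $\eta$ is arbitrary, the minimum Bayes risk is at most $[\Lambda(v)+o(1)]L^2$.

\section{SSMC is not universal}

Let $K=2$.
Suppose that a procedure attains the Lai--Robbins bound in the normal family with common variance $\sigma^2$, for every $\sigma$.
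By Theorem 1 of Chan (2020), SSMC is such a procedure.
For $F_1={\rm N}(\mu_1,\sigma_1^2)$ and $F_2={\rm N}(\mu_1-2\sigma_1,\sigma_1^2)$ we have $D(F_2|F_1)=2$, and so $EN_2\leq[\frac12+o(1)]\log N$.

Let $F_1'=F_1$ and $F_2'={\rm N}(\mu_2,\sigma_2^2)$, with $\mu_2>\mu_1$ and $(\mu_2,\sigma_2^2)$ close to $(\mu_1,5\sigma_1^2)$.
Then $D(F_2|F_2')$ is close to $\frac12\log5<1$.
By (\ref{GMS}), $E'N_1\geq\sqrt N$ for large $N$.
This holds at every point of a non-empty open set of $(\mu_1,\sigma_1,\mu_2,\sigma_2)$.
By Fatou's lemma, $\liminf B_N/\sqrt N>0$ for any prior on the two-parameter normal family that gives this set positive probability.

\begin{thebibliography}{99}
\bibitem{ANKJ}
\textsc{Ashutosh, K., Nair, J., Kagrecha, A.} and \textsc{Jagannathan, K.} (2021).
Bandit algorithms: Letting go of logarithmic regret for statistical robustness.
\textit{Proceedings of the 24th International Conference on Artificial Intelligence and Statistics}.

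\bibitem{AO}
\textsc{Auer, P.} and \textsc{Ortner, R.} (2010).
UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem.
\textit{Period. Math. Hungar.} \textbf{61} 55--65.

\bibitem{BMM}
\textsc{Baransi, A., Maillard, O.A.} and \textsc{Mannor, S.} (2014).
Sub-sampling for multi-armed bandits.
\textit{Proceedings of the European Conference on Machine Learning}.

\bibitem{BKM}
\textsc{Baudry, D., Kaufmann, E.} and \textsc{Maillard, O.A.} (2020).
Sub-sampling for efficient non-parametric bandit exploration.
\textit{NeurIPS} \textbf{33}. arXiv:2010.14323.

\bibitem{BSM}
\textsc{Baudry, D., Saux, P.} and \textsc{Maillard, O.A.} (2021).
From optimality to robustness: Dirichlet sampling strategies in stochastic bandits.
\textit{NeurIPS} \textbf{34}.

\bibitem{BCL}
\textsc{Bubeck, S., Cesa-Bianchi, N.} and \textsc{Lugosi, G.} (2013).
Bandits with heavy tail.
\textit{IEEE Trans. Inform. Theory} \textbf{59} 7711--7717.

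\bibitem{BK}
\textsc{Burnetas, A.} and \textsc{Katehakis, M.} (1996).
Optimal adaptive policies for sequential allocation problems.
\textit{Adv. Appl. Math.} \textbf{17} 122--142.

\bibitem{CGMMS}
\textsc{Capp\'e, O., Garivier, A., Maillard, O.A., Munos, R.} and \textsc{Stoltz, G.} (2013).
Kullback--Leibler upper confidence bounds for optimal sequential allocation.
\textit{Ann. Statist.} \textbf{41} 1516--1541.

\bibitem{Chan}
\textsc{Chan, H.P.} (2020).
The multi-armed bandit problem: An efficient nonparametric solution.
\textit{Ann. Statist.} \textbf{48} 346--373. arXiv:1703.08285.

\bibitem{DM}
\textsc{Dong, K.} and \textsc{Ma, T.} (2022).
Asymptotic instance-optimal algorithms for interactive decision making.
arXiv:2206.02326.

\bibitem{FM}
\textsc{Feuerverger, A.} and \textsc{McDunnough, P.} (1981).
On the efficiency of empirical characteristic function procedures.
\textit{J. Roy. Statist. Soc. Ser. B} \textbf{43} 20--27.

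\bibitem{GMS19}
\textsc{Garivier, A., M\'enard, P.} and \textsc{Stoltz, G.} (2019).
Explore first, exploit next: The true shape of regret in bandit problems.
\textit{Math. Oper. Res.} \textbf{44} 377--399.

\bibitem{GSA}
\textsc{Gupta, P., Sethi, A.} and \textsc{Agrawal, S.} (2026).
Reliable scale-free bandits via empirical likelihood.
arXiv:2610.18055.

\bibitem{Hau}
\textsc{Hausman, J.A.} (1978).
Specification tests in econometrics.
\textit{Econometrica} \textbf{46} 1251--1271.

\bibitem{JXXG}
\textsc{Jin, T., Xu, P., Xiao, X.} and \textsc{Gu, Q.} (2021).
Double explore-then-commit: Asymptotic optimality and beyond.
\textit{Proceedings of the 34th Conference on Learning Theory}.

\bibitem{Lai}
\textsc{Lai, T.L.} (1987).
Adaptive treatment allocation and the multi-armed bandit problem.
\textit{Ann. Statist.} \textbf{15} 1091--1114.

\bibitem{LR}
\textsc{Lai, T.L.} and \textsc{Robbins, H.} (1985).
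Asymptotically efficient adaptive allocation rules.
\textit{Adv. Appl. Math.} \textbf{6} 4--22.

\bibitem{Mas}
\textsc{Massart, P.} (1990).
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\textit{Ann. Probab.} \textbf{18} 1269--1283.

\bibitem{Ram}
\textsc{Ramdas, A.} (2026).
Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.
arXiv:2612.15875.

\bibitem{Sch}
\textsc{Schwarz, G.} (1978).
Estimating the dimension of a model.
\textit{Ann. Statist.} \textbf{6} 461--464.

\bibitem{Ste}
\textsc{Stein, C.} (1956).
Efficient nonparametric testing and estimation.
\textit{Proc. Third Berkeley Symp. Math. Statist. Probab.} \textbf{1} 187--195.

\bibitem{Sto}
\textsc{Stone, C.J.} (1975).
Adaptive maximum likelihood estimators of a location parameter.
\textit{Ann. Statist.} \textbf{3} 267--284.
\end{thebibliography}
\end{document}
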